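# Model-robust standardization with mixed-effects BART can be inconsistent in stepped-wedge cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-robust standardization is meant to protect the analysis of a stepped-wedge cluster-randomized trial against a wrong outcome model. Liu et al. (2026) proved root-$I$ consistency of a Bayesian version under a Donsker condition, where $I$ is the number of clusters, and stated that mixed-effects Bayesian additive regression trees (BART) meet this condition. We study the exact BART posterior under the original tree prior, with fixed hyperparameters and cutpoints at observed covariate values.

First, the estimator is inconsistent along a sequence of populations with bounded continuous outcomes and cluster-period sizes of order only $\log\log I$. Under equal allocation to sequences, it asymptotically loses at least half of the treatment effect, and the coverage of the calibrated interval tends to zero. Second, this size is sharp once predictions are winsorized. Over all classes with bounded outcomes, bounded outcome densities and comparable cluster-period weights, the winsorized estimator is uniformly consistent if and only if the sizes are $o(\log\log I)$. On these classes the unmodified estimator is consistent when sizes are bounded. Third, if outcomes may be tied, the unmodified estimator is inconsistent in one fixed population with four individuals per cluster-period.

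**Keywords:** Bayesian additive regression trees · covariate adjustment · inconsistency · model misspecification · stepped-wedge designs

## 1 Introduction

### 1.1 Background

In a stepped-wedge cluster-randomized trial (SW-CRT), randomization determines the period in which each cluster starts the intervention. Model-robust standardization estimates a weighted average treatment effect by averaging the predictions of a working model and correcting them with observed residuals (Fang et al., 2026). For a fixed prediction function, randomization makes the estimator consistent whether or not the predictions are right.

Liu et al. (2026), building on Liu et al. (2025), apply this construction to posterior draws and add a cluster bootstrap term to the posterior variance. Their Theorem 1 gives root-$I$ consistency under misspecification, provided that the fitted function lies in a Donsker class. They state that this proviso covers mixed-effects BART (Chipman et al., 2010; Spanbauer and Sparapani, 2021), and they recommend that model when the form of effect heterogeneity is unknown.

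The proviso matters because the same clusters are used for fitting and for standardization. The bias that this reuse can cause is well known (Chernozhukov et al., 2018). Whether the BART prior prevents it is a separate question.

### 1.2 Objectives and contributions

Existing theory does not answer that question. Ročková and Saha (2019) obtain contraction rates for independent Gaussian errors after replacing BART's polynomial depth penalty by a geometric one. Closest to our work, Breunig et al. (2025) identify a first-order bias in one-step BART posteriors that need not vanish outside the Donsker regime. Negative results are known for greedy trees (Cattaneo et al., 2022) and for intervals based on deep random forests (*Inconsistency of Deep Random Forests*, 2026). To our knowledge, it has not been shown that BART adjustment can destroy the consistency of a model-robust estimator in a randomized trial.

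Bayesian overfitting itself has precedents. It can arise from weak penalties on partitions (Diaconis and Freedman, 1993; see also Coram and Lalley, 2006) or from a wrong error model (Grünwald and van Ommen, 2017). Fernández and Steel (1999) describe the dangers of continuous likelihoods for data that can be fitted exactly. Overfitting alone does not imply our results, however. The bias of standardization depends on predictions under the condition that a cluster did *not* receive. Our main technical task is to determine those predictions for a sum of any fixed number of trees.

We make three contributions. First, we construct populations with bounded continuous outcomes in which cluster-period sizes of order $\log\log I$ make the estimator inconsistent. Second, under boundedness conditions on outcomes, densities and weights, we show that this is the exact threshold for a winsorized version of the estimator. Under the same conditions, the unmodified estimator is consistent for bounded sizes. Third, we give a fixed population with tied outcomes in which the calibrated interval shrinks to a wrong value. The Donsker condition in Theorem 1 of Liu et al. (2026) therefore cannot be dropped, and the original BART prior does not guarantee it.

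Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Causal effect estimands and the Bayesian procedure

### 2.1 Notation and setup

There are $I$ independent and identically distributed clusters and a fixed number $J\ge3$ of periods. We call a cluster-period a *cell*. Individual $k=1,\dots,N_{ij}$ in cell $(i,j)$ has covariates $X_{ijk}\in\mathbb R^p$, with $p\geq 1$ fixed, and potential outcomes $Y_{ijk}(0)$ and $Y_{ijk}(1)$.

The adoption periods $A_i$ are drawn independently of each other and of these variables, from a fixed law giving positive probability to each of $2,\dots,J$. We observe $Y_{ijk}=Y_{ijk}(Z_{ij})$, where $Z_{ij}=\mathbb I(j\ge A_i)$. A *stratum* is a pair $(j,z)$ with $P(Z_{ij}=z)>0$. Write
$$\bar\pi=\frac1{J-2}\sum_{j=2}^{J-1}P(Z_{ij}=1)<1 .$$
Equal allocation to sequences gives $\bar\pi=1/2$.

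The weights $\omega_{ijk}\ge0$ are functions of a cluster's covariates and sizes. Put $\omega_{ij}=\sum_k\omega_{ijk}$ and $\omega_j=\sum_i\omega_{ij}$, and let $\overline Y_{ij}$ denote the weighted cell mean. The estimand is
$$\Delta_\omega=\frac{\mathbb E\sum_{j=2}^{J-1}\omega_{ij}\{\overline Y_{ij}(1)-\overline Y_{ij}(0)\}}{\mathbb E\sum_{j=2}^{J-1}\omega_{ij}} .$$
This includes the overall and subgroup-specific mean differences of Liu et al. (2026). All cells have the same size in our examples, so their four overall estimands coincide, as do the corresponding estimators.

### 2.2 Model-robust standardization and calibrated variance

For a prediction function $f$, let $m_{ij}(z)$ be the weighted mean of $f(j,z,X_{ijk},N_{ij})$ over $k$. Let $\overline R_j(z)$ be the $\omega_{ij}$-weighted mean of $\overline Y_{ij}-m_{ij}(z)$ over clusters with $Z_{ij}=z$. The standardized effect is
$$\Delta(f)=\frac{1}{\sum_{j=2}^{J-1}\omega_j}\sum_{j=2}^{J-1}\omega_j\left[\frac{\sum_i\omega_{ij}\{m_{ij}(1)-m_{ij}(0)\}}{\omega_j}+\overline R_j(1)-\overline R_j(0)\right].\tag{1}$$
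Adding a function of the stratum to $f$ leaves (1) unchanged.

The estimator $\widehat\Delta$ is the posterior mean of $\Delta(f)$. Its calibrated variance $\widehat V$ is the posterior variance of $\Delta(f)$ plus the cluster bootstrap variance of $\widehat\Delta$, computed without refitting. Resamples with an empty stratum are discarded. The calibrated interval is $\widehat\Delta\pm1.96\,\widehat V^{1/2}$.

We also consider a *winsorized* estimator $\widehat\Delta^{\mathrm w}$. For each draw and each stratum $(j,z)$, the predictions for all individuals of period $j$ are clipped to lie within $2$ of their median before (1) is applied. Outcomes will lie in $[-2,2]$ throughout.

### 2.3 Mixed-effects BART as the working outcome model

The working model is
$$Y_{ijk}=f(j,Z_{ij},X_{ijk},N_{ij})+\alpha_i+\delta_{ij}+\epsilon_{ijk},\tag{2}$$
with independent centered normal random effects and errors. All results hold with or without $\delta_{ij}$. The variances have independent inverse-gamma priors. The function $f$ is a sum of $L$ independent trees with independent $N(0,\tau^2)$ leaf values, and period enters through indicator variables. All hyperparameters, including $L$, are arbitrary but fixed.

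A node at depth $d$ that can be split is split with probability $q(d)$. The variable is uniform among those available. The cutpoint $c$, in the rule $x\le c$, is uniform among the observed values in the node that leave both children nonempty.

We assume that $q(0)<1$, that $q$ decreases to zero, and that $\inf_d q(d+1)/q(d)>0$. The relevant scale is
$$\Lambda=\Lambda_I=-\log q(\lceil\log_2I\rceil).$$
The original prior has $q(d)=a_0(1+d)^{-\beta}$ with $\beta>0$, so $\Lambda\sim\beta\log\log I$. A geometric penalty $q(d)=a_0^{d+1}$ gives $\Lambda\asymp\log I$.

## 3 Limits of model robustness

### 3.1 Inconsistency with slowly growing cluster-period sizes

Fix $\kappa>0$ and $\varsigma\in(0,1/2]$. Set $n=\lfloor\kappa\Lambda/4\rfloor$ and $\eta=I^{-3}$. Each cell independently draws $U_{ij}\sim\mathrm{Unif}(0,1)$ and $H_{ij}\sim\mathrm{Unif}(1/2,3/2)$. It contains four groups of $n$ individuals, whose single covariate takes the values
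$$-1,\qquad U_{ij},\qquad U_{ij}+\eta,\qquad U_{ij}+2\eta .$$
Only the third group responds to treatment:
$$Y_{ijk}(z)=zH_{ij}\,\mathbb I(X_{ijk}=U_{ij}+\eta)+e_{ijk},\qquad e_{ijk}\overset{\text{iid}}{\sim}\mathrm{Unif}(-\varsigma,\varsigma).\tag{3}$$
Cell sizes are at most $\kappa\Lambda$, and $\Delta_\omega=1/4$.

**Theorem 1.** *For every $\kappa>0$ there is a fixed $\varsigma>0$ such that, along the populations (3),*
$$-o_p(1)\le\widehat\Delta\le\bar\pi\,\Delta_\omega+o_p(1).$$
*The same holds for $\widehat\Delta^{\mathrm w}$. If $\bar\pi\le1/2$, the coverage of the calibrated interval tends to zero.*

In a balanced tree with order $I$ leaves, each split costs about $\Lambda$ in log prior probability. Fitting a feature shared by $n$ individuals gains order $n$ in log likelihood. The random intercepts cannot absorb a feature that varies within a cell, so the trees memorize the response of almost every treated cell.

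The residual correction then vanishes. Meanwhile the model predicts no effect in the control cells, and their share of the estimand is lost. The unadjusted estimator $\Delta(0)$ is root-$I$ consistent for the same data.

### 3.2 Consistency below the threshold

For $K\ge1$, let $\mathcal P(N,K)$ be the class of populations and weights satisfying the following conditions.

1. Cell sizes lie between $1$ and $N$, and outcomes lie in $[-2,2]$.
2. Given its covariates, sizes and sequence, the outcomes of cluster $i$ have a joint density bounded by $K^{\sum_jN_{ij}}$.
3. After a common rescaling, $K^{-1}\le\omega_{ij}\le K$.

Apart from condition 2, the mean function and the within-cluster dependence are unrestricted. Sizes may be informative. We call an estimator *uniformly consistent* if its error tends to zero in probability uniformly over the class.

**Theorem 2.** *Fix $K\geq1$.*

*(a) If $N_I=o(\Lambda_I)$, then $\widehat\Delta^{\mathrm w}$ is uniformly consistent over $\mathcal P(N_I,K)$.*

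*(b) If $N$ is fixed, then $\widehat\Delta$ is uniformly consistent over $\mathcal P(N,K)$.*

The populations (3) belong to $\mathcal P(\kappa\Lambda,1/(2\varsigma))$. Applying Theorem 1 along a subsequence on which $N_I\ge\kappa\Lambda_I$ gives the converse of part (a).

**Corollary 1.** *The winsorized estimator is uniformly consistent over $\mathcal P(N_I,K)$ for every $K$ if and only if $N_I=o(\Lambda_I)$. The threshold is $\log\log I$ for the original prior and $\log I$ for the geometric prior.*

### 3.3 Inconsistency in a fixed super-population

Liu et al. (2026) work with a fixed population and bounded sizes, but they do not require an outcome density. The next example lies in that setting.

Each cluster independently draws $U_i\sim\mathrm{Unif}(0,1)$, $H_i\sim\mathrm{Unif}(2/3,1)$, $H_i'\sim\mathrm{Unif}(0,1/3)$ and $B_i\sim\mathrm{Bernoulli}(1/2)$. There are two covariates, $(X,S)$, and four individuals in each cell.

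| Individuals | $(X,S)$ | $Y(z)$ |
|---|---|---|
| One in period 2, two in other periods | $(0,0)$ | $0$ |
| One in every period | $(U_i,1)$ | $H_i$ |
| One in period 2 only | $(U_i,2)$ | $H_i$ if $z=1$ or $B_i=1$; otherwise $H_i'$ |
| One in every period | $(U_i,3)$ | $H_i'$ |

Here $\Delta_\omega=1/\{12(J-2)\}$. The population satisfies the super-population, weight and randomization conditions of Liu et al. (2026, Assumptions 1, 5 and 6). Its true regression function is a small tree in $S$ and $Z$.

**Theorem 3.** *In this population, under the original tree prior, $\widehat\Delta\to0$ and $\widehat V\to0$ in probability. Hence the coverage of the calibrated interval tends to zero. When $J=3$, the same holds for the subgroup $S=2$, whose true effect is $1/3$.*

## 4 Discussion

Randomization protects standardization against a wrong prediction function. That protection can fail when the function identifies individual clusters and learns their assignments. The original BART prior allows this at very small cluster-period sizes, and neither random-intercept structure in (2) prevents it. The natural safeguard is to predict each cluster from other clusters, as in the cross-fitted stepped-wedge estimators of Lyu and Wang (2026).

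Our results are asymptotic and concern the exact posterior with fixed hyperparameters. They do not describe a finite Markov chain run, and they do not show that any published analysis is biased. Software often restricts cutpoints to a grid of fixed size. With a fixed number of covariates, such a model has bounded complexity, and Theorems 1 and 3 do not apply to it.

Two questions remain open for the unmodified estimator on $\mathcal P(N,K)$. We have not determined whether it is consistent when $N\to\infty$ with $N=o(\Lambda)$. We have also not determined its worst-case rate when $N$ is fixed.

## References

Breunig, C., Liu, R., and Yu, Z. (2025). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.

Cattaneo, M. D., Klusowski, J. M., and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

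Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

Chipman, H. A., George, E. I., and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics*, 4.

Coram, M. and Lalley, S. P. (2006). Consistency of Bayes estimators of a binary regression function. *Annals of Statistics*, 34.

Diaconis, P. and Freedman, D. A. (1993). Nonparametric binary regression: a Bayesian approach. *Annals of Statistics*, 21.

Fang, X., et al. (2026). Model-robust standardization in stepped wedge cluster randomized trials.

Fernández, C. and Steel, M. F. J. (1999). On the dangers of modelling through continuous distributions: a Bayesian perspective. *Bayesian Statistics 6*.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics*, 35.

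Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69.

*Inconsistency of Deep Random Forests* (2026). arXiv:2612.06569.

Liu, R., Ohnishi, Y., Fang, X., Daniels, M. J., and Li, F. (2026). Calibrated Bayesian inference for overall and subgroup-specific causal effects in stepped-wedge cluster-randomized trials. arXiv:2610.20858.

Liu, R., Warren, J. L., Ohnishi, Y., Spiegelman, D., Hu, L., and Li, F. (2025). Calibrated Bayes analysis of cluster-randomized trials. arXiv:2511.20833.

Lyu, L. and Wang, B. (2026). Improving precision in stepped-wedge designs with machine learning and quadratic inference functions. arXiv:2602.10348.

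Ročková, V. and Saha, E. (2019). On theory for BART. *AISTATS*. arXiv:1810.00787.

Spanbauer, C. and Sparapani, R. (2021). Nonparametric machine learning for precision medicine with longitudinal clinical trials and Bayesian additive regression trees with mixed models. *Statistics in Medicine*, 40.

# Supplementary Materials

## Preliminaries: Notation and Three Lemmas

The positive constants $c$ and $C$ may change between occurrences and do not depend on $I$. Statements are for large $I$, and "w.h.p." means with probability tending to one.

The *design* consists of the covariates, sizes and sequences. We write $\Pi$ for the prior given the design and $\mathbb E_{\rm post}$ for posterior expectation. The forest has $T$ splits in total, and $\mu$ is its vector of leaf values. Each node is a box, and the finite endpoints of its $x$-range are observed values. Leaves are nonempty, so $T$ is at most $L$ times the number of distinct predictor vectors.

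**Lemma 1.** *(a) For every $m$, $\Pi(T=m)\le\exp\{-m(\Lambda-C)+CI\}$.*

*(b) Suppose there are at most $C_0I$ distinct predictor vectors. Then every admissible forest with $m$ splits and depth at most $\log_2I+C_0$ has prior probability at least $\exp(-m\Lambda-CI)$.*

*Proof.* Let $d_0=\lceil\log_2I\rceil$. The assumptions on $q$ give
$$\Lambda-C(d_0-d)^+\le-\log q(d)\le\Lambda+C(d-d_0)^+ .$$
There are at most $L2^d$ nodes at depth $d$, and $\sum_d2^d(d_0-d)^+\le4I$. Each forest shape with $m$ splits thus has probability at most $e^{-m\Lambda+CI}$. There are at most $2^{2m+L}$ shapes, which proves (a).

In (b), $m=O(I)$. The decisions to split or stop and the choices of variables together have probability at least $e^{-m\Lambda-CI}$. The nodes of one tree at depth $d$ are disjoint. By concavity, the logarithms of their numbers of cutpoints sum to at most $2^d\log(1+C_0I2^{-d})$. Summing over $d\le\log_2I+C_0$ gives $O(I)$. ∎

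The next lemma controls predictions on a small exceptional set. A *window system* is a family of closed intervals $W$ of the $x$-axis such that each number lies in at most two of them and
$$\sum_W\ell(W)^4\le I\log\Lambda,$$
where $\ell(W)$ counts the distinct observed $x$-values in $W$.

**Lemma 2.** *Let $g(x)$ be obtained from $f$ by fixing the other predictors and subtracting a constant. Suppose each window contains a value $x_W$ with $|g(x_W)|\le2+\xi_W$, where $\sum_W\xi_W^2\le CI$. For any family $\mathcal U$ of at most $\varepsilon I$ windows, with $\varepsilon\le1$,*
$$\sum_{W\in\mathcal U}\ \sum_{\text{observed }x\in W}|g(x)|\le C(\varepsilon\log\Lambda)^{1/4}\big(I+\sqrt I\,\|\mu\|\big).$$

*Proof.* Let $\mu_W$ be the largest absolute value of a leaf whose $x$-range has an endpoint in $W$, or zero if there is none. If $x\in W$ and $x_W$ reach different leaves of a tree, both leaves have such an endpoint. Hence $|g(x)|\le2+\xi_W+2L\mu_W$. Now apply Cauchy–Schwarz, using $\sum_W\mu_W^2\le4\|\mu\|^2$ and $\sum_{\mathcal U}\ell(W)^2\le I(\varepsilon\log\Lambda)^{1/2}$. ∎

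In both examples every cell contains *anchors*: the individuals with $X=-1$ in Section 3.1, and those with $(X,S)=(0,0)$ in Section 3.3. Define
$$\tilde f(j,z,\cdot)=f(j,z,\cdot)-f(j,z,\text{anchor}).$$
Replacing $f$ by $\tilde f$ does not change (1), in the sample or in any resample. Let $r=f+\alpha+\delta$ denote the fitted values. The random effects are constant within a cell, so at every observation
$$\tilde f(\text{individual})=r(\text{individual})-r(\text{anchor in the same cell}).\tag{A1}$$

**Lemma 3.** *Suppose the $\omega_{ij}$ are equal, outcomes lie in $[-2,2]$, and each stratum has at least $cI$ cells. For $2\le j\le J-1$, compute $t_{ij}=m_{ij}(1)-m_{ij}(0)$ and $\rho_{ij}=\overline Y_{ij}-m_{ij}(Z_{ij})$ from $\tilde f$, with or without winsorizing. Assume that $\mathbb E_{\rm post}\|\mu\|^4\le I^C$ and that, uniformly on a set of posterior probability at least $1-e^{-I}$,*
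$$\sum_{i,j}|\rho_{ij}|=o(I),\qquad\sum_{i,j}|t_{ij}-t^\circ_{ij}|=o(I).$$
*Here the $t^\circ_{ij}\in[0,1]$ may depend on the draw and have average at most $\Gamma+o(1)$. Then the point estimate lies in $[-o(1),\Gamma+o(1)]$, and $\widehat V\le\Gamma^2/4+o(1)$.*

*Proof.* On the given set, (1) lies in $[-o(1),\Gamma+o(1)]$. All $t_{ij}$ and $\rho_{ij}$ are bounded by $C(1+\|\mu\|)$, so the complement contributes $o(1)$ to their first two posterior moments. This bounds the posterior mean as claimed, and bounds the posterior variance by $\Gamma^2/4+o(1)$.

The bootstrap statistic is a fixed linear combination of resample means. Each averages numbers $x_i$, the posterior means of $t_{ij}$ or $\rho_{ij}$, over a group of at least $cI$ clusters. The vector $x$ is a bounded vector plus one of $\ell^1$-norm $o(I)$, so $\sum_ix_i^2=o(I^2)$.

Given that $m\ge1$ draws fall in the group, the resample mean is centered at the group mean and has variance at most $\sum_ix_i^2/(cIm)$. The binomial count satisfies $\mathbb E(m^{-1};m\ge1)\le C/I$. Discarding resamples increases these mean squared deviations by a factor of at most two. The bootstrap variance is therefore $o(1)$. ∎

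## Appendix 1. Proof of Theorem 1: Inconsistency at the Threshold

Call $U_{ij}$, $U_{ij}+\eta$ and $U_{ij}+2\eta$ the first, middle and last *points* of a cell. Let $M=\sum_{i,j}Z_{ij}$. Let $\bar y$ and $\bar e$ be the vectors of the $4IJ$ group means of $Y$ and $e$, and let $\mathrm{SSW}$ be the within-group sum of squares.

W.h.p., the intervals $[U_{ij},U_{ij}+2\eta]$ are disjoint, every stratum has at least $cI$ cells, and
$$\|\bar e\|^2\le CI/n,\qquad cnI\le\mathrm{SSW}\le4nIJ\varsigma^2 .$$
We work on this event.

Regard $r$ as a vector indexed by groups, and put $Q=\|\bar y-r\|^2$. At a point $x$, let $\xi(x)$ be $\tilde f$, evaluated in the stratum of the cell containing $x$, minus the noise-free outcome in (3). By (A1),
$$\|\xi\|^2\le8(Q+\|\bar e\|^2).$$

**The posterior uses few unnecessary splits.** Call a treated cell *fitted* if $|\xi|<1/4$ at its three points. At most $\min(IJ,16\|\xi\|^2)$ treated cells are not fitted.

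In the stratum of a fitted cell, $f$ changes between the first and middle points and again between the middle and last points. The forest must therefore have an $x$-split at the first point and another at the middle point. With $C_J=256J$, this gives
$$(2M-T)^+\le C_J\min(Q,I)+256\|\bar e\|^2.\tag{A2}$$

Let the error variance have prior $\mathrm{IG}(a,b)$. Integrating it out leaves a likelihood proportional to
$$\mathcal L=\{1+nQ/(2b+\mathrm{SSW})\}^{-(2nIJ+a)} .$$
Since $2b+\mathrm{SSW}\le8nIJ\varsigma^2$, concavity of the logarithm gives
$$-\log\mathcal L\ge2nJ\log\{1+1/(8J\varsigma^2)\}\,\min(Q,I).$$
Choose $\varsigma$, depending only on $\kappa$ and $J$, so that the coefficient of $\min(Q,I)$ is at least $(C_J+1)\Lambda$. By (A2),
$$\mathcal L\le\exp\{-\Lambda\min(Q,I)-\Lambda(2M-T)^++CI\}.\tag{A3}$$

To bound the marginal likelihood from below, let one balanced tree cut at the first and middle points of all treated cells, and leave the other trees unsplit. This forest can reproduce the noise-free outcomes. Restrict each leaf value to within $n^{-1/2}$ of its target and each random effect to within $n^{-1/2}$ of zero. Then $Q\le CI/n$, so $\mathcal L\ge e^{-CI}$. These $O(I)$ restrictions have prior probability at least $e^{-CI\log\Lambda}$. Lemma 1(b) yields
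$$\int\mathcal L\,d\Pi\ge\exp(-2M\Lambda-CI\log\Lambda).\tag{A4}$$

Given the forest, the prior mean of $\exp\{\|\mu\|^2/(4\tau^2)\}$ is $2^{(T+L)/2}=e^{O(I)}$. Combining this with (A3), (A4) and Lemma 1(a), and summing over the $O(I)$ values of $T$, gives
$$\mathbb E_{\rm post}\exp\left\{\Lambda\min(Q,I)+\Lambda(T-2M)^++\frac{\|\mu\|^2}{4\tau^2}\right\}\le e^{CI\log\Lambda}.$$
This supplies the moment condition in Lemma 3. By Markov's inequality, with posterior probability at least $1-e^{-I}$,
$$\|\xi\|^2+(T-2M)^+\le CI\,\frac{\log\Lambda}{\Lambda},\qquad\|\mu\|^2\le CI\log\Lambda.\tag{A5}$$

Fix a draw satisfying (A5). For each fitted cell, designate one node cutting at its first point and one cutting at its middle point. Call every other internal node *surplus*. There are $O(I\log\Lambda/\Lambda)$ surplus nodes, and they include all splits on period or treatment.

**Most windows are regular.** Fix a stratum $(j,z)$ with $2\le j\le J-1$, and set $g(x)=\tilde f(j,z,x)$. The first points of the cells in this stratum divide $[0,2]$ into closed windows. At each dividing point, $g=\xi$.

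Given the sequences, cells appear along the axis in uniformly random order. Hence $P\{\ell(W)>t\}\le Ce^{-ct}$ for each window, and w.h.p. these intervals form a window system.

Put $\theta=\Lambda^{-1/4}$. Call a window *regular* if it is neither of the two end windows and the following hold.

1. It contains no cutpoint of a surplus $x$-split and no endpoint of the $x$-range of a surplus node.
2. $\sum_{x\in W}|\xi(x)|\le\theta$.
3. The effects $H_s$ of the treated cells $s$ contained in $W$ satisfy $|\sum_sv_sH_s|>4\theta$ for every nonzero vector $v$ with entries in $\{-1,0,1\}$.

Condition 1 fails for $O(I\log\Lambda/\Lambda)$ windows. Condition 2 fails for at most $2\|\xi\|_1/\theta=O(I\Lambda^{-1/5})$ windows. Condition 3 depends only on the data. For a sufficiently small $c$, it fails with probability at most
$$\mathbb E\min\{1,8\theta\,3^{\ell(W)}\}\le C\theta^{c}.$$
Thus w.h.p., simultaneously for all draws satisfying (A5), at most $I\Lambda^{-c}$ windows are irregular. By Lemma 2 and (A5), the sum of $|g|$ over their points is $o(I)$.

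**Counterfactual predictions on a regular window.** By condition 2, all treated cells contained in the window are fitted. By condition 1, exactly one node cuts at each of their first and middle points, and $g$ can change nowhere else in the window.

Consider such a cutpoint $x$, its node, and the next observed value $x^+$. The stratum of the cell containing $x$ reaches this node, because $f$ changes there in that stratum. If the input $(j,z,x)$ does not reach the node, then $g(x^+)=g(x)$.

Suppose it does reach the node. Every later node on the path of $x$ has right $x$-endpoint $x$. Every later node on the path of $x^+$ has left $x$-endpoint $x$. By condition 1, none of these nodes splits on period or treatment. Both strata therefore reach the same two leaves, and $g(x^+)-g(x)$ equals the change in the cell's own stratum.

Consequently, the two changes of $g$ at a treated cell $s$ are $\gamma_sH_s$ and $-\gamma_s'H_s$, with $\gamma_s,\gamma_s'\in\{0,1\}$, up to errors totalling at most $2\theta$ over the window. Since $g=\xi$ at both ends,
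$$\Big|\sum_s(\gamma_s-\gamma_s')H_s\Big|\le4\theta .$$
Condition 3 forces $\gamma_s=\gamma_s'$ for all $s$. So $g$ is within $3\theta$ of $\gamma_sH_s$ at the middle point of cell $s$, and within $3\theta$ of zero at every other point of the window.

**Conclusion.** For each stratum considered, there is a function $g^\circ$ with $\sum_x|g(x)-g^\circ(x)|=o(I)$. It vanishes except at middle points of treated cells, where it equals $0$ or $H_s$. In a cell's own stratum, (A5) also shows that the predictions differ from the noise-free outcomes by $o(I)$ in total.

The hypotheses of Lemma 3 follow, with $t^\circ_{ij}=0$ for control cells and $t^\circ_{ij}\in\{0,H_{ij}/4\}$ for treated cells. By the law of large numbers we may take $\Gamma=\bar\pi/4$. This proves the bound on $\widehat\Delta$. The upper limit of the interval is at most $1.98\,\bar\pi/4+o_p(1)$, which is w.h.p. below $1/4$ when $\bar\pi\le1/2$.

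Finally, $g^\circ$ is zero for at least three quarters of the individuals in each period, counting anchors. The median of the predictions from $\tilde f$ is therefore $o(1)$. Winsorizing then fixes $[0,3/2]$ and is 1-Lipschitz, so it increases none of the errors above. Lemma 3 also applies to $\widehat\Delta^{\mathrm w}$. ∎

## Appendix 2. Proof of Theorem 2: Consistency Below the Threshold

**Size of the posterior forest.** We use the standard comparison of prior mass with marginal likelihood (see Ghosal and van der Vaart, 2007). Let $N_+\le IJN$ be the total sample size, and let $\mathcal Y=[-2,2]^{N_+}$.

Restrict the prior to unsplit trees, variances in $[1,2]$, and leaf values and random effects in $[-1,1]$. This shows that the marginal likelihood is at least $e^{-CN_+}$ on $\mathcal Y$. The true outcome density is at most $K^{N_+}$. Hence, for every nonnegative function $\Phi$ of the parameters and design,
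$$\mathbb E(\mathbb E_{\rm post}\Phi\mid\text{design})\le e^{CN_+}\,\mathbb E_{\rm pred}\{\Phi\,\mathbb I(y\in\mathcal Y)\},\tag{A6}$$
where $\mathbb E_{\rm pred}$ draws the parameters from $\Pi$ and then $y$ from (2).

Let $T_0=\lceil C_1IJN/\Lambda\rceil$, with $C_1$ large. By (A6) and Lemma 1(a), the expected posterior probability of $T>T_0$ is at most $e^{-I}$. In both parts of the theorem, $T_0=o(I)$.

**Entropy of small forests.** Let $\Xi$ be the set of prediction points $(i,j,k,z)$ with $2\le j\le J-1$ and $z\in\{0,1\}$. Give it the probability measure $\nu$ proportional to $\omega_{ijk}$.

Fix $R$. Let $\mathcal H$ consist of the functions $f-c_{jz}$ clipped to $[-R,R]$, where the constants $c_{jz}$ are arbitrary and $f$ has at most $T_0$ splits at arbitrary thresholds. Neither $\nu$ nor $\mathcal H$ depends on the sequences. We claim that, for each $\varepsilon>0$, the class $\mathcal H$ has an $\varepsilon$-net in $L^1(\nu)$ of size at most $e^{C_\varepsilon T_0}$.

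Replace each point by an interval of the same mass. For each predictor, fix an ordering of this enlarged space that agrees with the predictor's values. Every split sends an initial portion of its node to the left.

Let $m=\lceil T_0/\varepsilon\rceil$. Working down from each root, apply the original rule to the current rounded node, and round the mass sent left down to a multiple of $1/m$. Each split misroutes mass at most $1/m$. The rounded and original forests therefore agree outside a set of mass $\varepsilon$.

A rounded forest is determined by its shape, split variables and leaf masses. The number of rounded forests is thus at most
$$\sum_{T\le T_0}C^{T+1}\binom{Lm+T+L}{T+L}\le e^{C_\varepsilon T_0}.$$
For each of them, the unclipped functions form a linear space of dimension at most $v=T_0+L+2J$. The clipped functions have pseudo-dimension at most $v$.

Haussler (1995) shows that a $[0,1]$-valued class of pseudo-dimension $v$ has $L^1$ covering number at most $e(v+1)(2e/\varepsilon)^v$ under every probability measure. Apply this bound after rescaling, average the net functions over the intervals, and decrease $\varepsilon$. This proves the claim.

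**Proof of (a).** Condition on covariates and sizes. For $h\in\mathcal H$, with weighted cell means $\bar h_{ij}(z)$, put
$$D_{jz}(h)=\omega_j^{-1}\sum_i\omega_{ij}\{\mathbb I(Z_{ij}=z)-P(Z_{ij}=z)\}\,\bar h_{ij}(z).$$
For fixed $h$, Hoeffding's inequality gives $P\{|D_{jz}(h)|>\varepsilon\}\le2e^{-c\varepsilon^2I}$. The map $D_{jz}$ is $C$-Lipschitz in $L^1(\nu)$. Since $T_0=o(I)$, a union bound over the net gives $\sup_{\mathcal H}|D_{jz}|\to0$ in probability.

The weighted fraction of clusters in each condition converges to its randomization probability. It follows from (1) that
$$\sup_{h\in\mathcal H}|\Delta(h)-\Delta(0)|\to0\quad\text{in probability}.\tag{A7}$$
Also $\Delta(0)-\Delta_\omega\to0$ by Chebyshev's inequality. All these bounds are uniform over the class.

Up to stratum constants, a winsorized draw with $T\le T_0$ belongs to $\mathcal H$ with $R=2$. The remaining draws have vanishing posterior probability and bounded standardized effects. This proves (a).

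**Proof of (b).** Now $N_+=O(I)$. Let $\mathcal G$ be the set on which
$$T\le T_0,\qquad\|\mu\|^2\le C_2I,\qquad\sum_{\text{observations}}f^2\le C_2I .$$
For any prescribed $C_3$, enlarging $C_1$ and $C_2$ makes the predictive probability of $\mathcal G^c\cap\{y\in\mathcal Y\}$ at most $e^{-C_3I}$. For the first two inequalities, this follows from Lemma 1(a) and a chi-square tail bound.

For the third, fix a large $s$. If one of the standard deviations in (2) exceeds $s$, looking at one observation per cluster shows that $y\in\mathcal Y$ has probability at most $(2/s)^I$. Otherwise $y-f$ is centered Gaussian with covariance norm at most $Cs^2$. A chi-square tail bound then applies, since $\|y\|^2\le4N_+$ on $\mathcal Y$.

By (A6) and Cauchy–Schwarz, $\mathbb E_{\rm post}\{(1+\|\mu\|)\mathbb I_{\mathcal G^c}\}\to0$ in probability. Because $|\Delta(f)|\le C(1+\|\mu\|)$, we may restrict attention to $\mathcal G$. It remains to control large counterfactual predictions.

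Let $\mathcal C_m$ be the family of sets $\{|g|>t\}\subset\Xi$, where $t\ge0$ and $g$ is a sum of $L$ trees with at most $m$ splits. The partitions of $\Xi$ are determined by shapes, split variables and leaf cardinalities. Counting these, and applying Sauer's lemma to the leaf values, gives
$$\log|\mathcal C_m|\le C\chi(m),\qquad\chi(m)=m\log(e+I/m).$$

Call $(i,j,k,z)$ *factual* if $Z_{ij}=z$. In a fixed set $E$, the number of factual points is a sum of independent variables in $[0,JN]$, with mean at least $c|E|$. A Chernoff bound and a union bound show that, w.h.p., for all $m\ge1$ and $E\in\mathcal C_m$,
$$|E|\le C\,\#\{\text{factual points of }E\}+C\chi(m).\tag{A8}$$
Indeed, the failure probability is at most $\sum_me^{-\chi(m)}\to0$.

Given a draw in $\mathcal G$ and $t>0$, form $g$ by setting to zero all leaves of absolute value at most $t/(4L)$. Then
$$\{|f|>t\}\subset\{|g|>3t/4\}\subset\{|f|>t/2\}.$$
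At most $CI/t^2$ leaves remain. If none remains, the first set is empty. Otherwise $g$ can be represented with at most $CI/t^2$ splits: keep the splits with a remaining leaf on both sides, then isolate each remaining box using two splits per predictor.

By (A8) and the definition of $\mathcal G$,
$$\#\{|f|>t\}\le CI\log(e+t)/t^2 .$$
Integrating over $t>R\geq 2$ shows that clipping $f$ to $[-R,R]$ changes $\Delta(f)$ by at most $C(\log R)/R$. Apply (A7) and then let $R\to\infty$. ∎

## Appendix 3. Proof of Theorem 3: Inconsistency in a Fixed Population

Condition on the design and on $B_1,\dots,B_I$. The non-anchor observations of cluster $i$ form two *blocks*, with outcomes $H_i$ and $H_i'$. Each block meets every period and both treatment conditions. The vector $w$ of the $2I$ block values has density at most $9^I$.

Now regard $r$ as indexed by individuals. After integrating out the error variance, the likelihood is proportional to
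$$\mathcal L=\{1+\|y-r\|^2/(2b)\}^{-(2IJ+a)}\le1 .$$

**Comparison of posterior and prior.** Let one tree separate the anchors, then separate the clusters by balanced $x$-splits, and finally separate the two blocks of each cluster by a split on $S$. Leave the other trees unsplit. By Lemma 1(b), this forest has prior probability at least $e^{-CI\Lambda}$.

Its $2I+L$ leaf values are all within $I^{-1/2}$ of their interpolating targets with probability at least $I^{-I}e^{-CI}$. With probability at least $e^{-CI}$, the random-effect variances lie in $[1/(2I),1/I]$ and all random effects are within $I^{-1/2}$ of zero. On these events $\|y-r\|^2\le C$. Hence
$$\int\mathcal L\,d\Pi\ge I^{-I}e^{-CI\Lambda}.$$

In the other direction, retain only one observation from each block in $\|y-r\|^2$. Since $J\ge3$, every fixed $r$ satisfies
$$\mathbb E_w\mathcal L^{1/2}\le9^I\int_{\mathbb R^{2I}}\Big(1+\frac{\|t\|^2}{2b}\Big)^{-3I}dt=(18\pi b)^I\frac{(2I-1)!}{(3I-1)!}\le C^II^{-I}.$$
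By Markov's inequality, each nonnegative function $\Phi$ of the parameters that does not involve $w$ satisfies, w.h.p.,
$$\mathbb E_{\rm post}(\Phi\,\mathcal L^{-1/2})\le e^{CI\Lambda}\int\Phi\,d\Pi.\tag{A9}$$

Take $\Phi=1$ and $\Phi=\exp\{\|\mu\|^2/(4\tau^2)\}$, and recall that $\Lambda\asymp\log\log I$. This gives the moment condition in Lemma 3. It also shows that, outside posterior probability $e^{-2I}$,
$$\|y-r\|^2\le\sqrt I,\qquad\|\mu\|^2\le CI\Lambda.\tag{A10}$$

**Few leaves divide a block.** Call a leaf *mixed* if it contains some but not all observations of a block. Let $D(r)$ be the sum of squared differences of $r$ over all pairs of observations in a common block. It does not involve $w$, and (A10) implies $D(r)\le C\sqrt I$.

Suppose a tree has $h$ mixed leaves. Join two of them when they meet a common block. This graph has no isolated vertex, so it has an acyclic subgraph with at least $h/2$ edges. For each edge, choose two observations from a common block, one in each leaf. If $D(r)\le C\sqrt I$, all but $CI^{3/4}$ of these pairs have fitted values within $I^{-1/8}$ of each other.

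Condition on the forest, the other trees' leaf values and the random effects. Each fitted difference is then a difference of two leaf values plus a constant. Expose the leaf values outward from a root in each component of the subgraph. Any specified $m$ differences are all at most $I^{-1/8}$ in absolute value with prior probability at most $(CI^{-1/8})^m$. A union bound over subsets of the $O(I)$ edges gives
$$\Pi\{D(r)\le C\sqrt I,\ \text{some tree has at least }h\text{ mixed leaves}\}\le\exp\{CI-(h/16)\log I\}.$$

Use the indicator of this event in (A9), with $h$ a large multiple of $I\Lambda/\log I$. With posterior probability at least $1-e^{-I}$, (A10) holds and there are $O(I\Lambda/\log I)$ mixed leaves. Fix such a draw.

Call a leaf *plain* if it is not mixed and contains no anchor. Anchors occupy at most $2J$ leaves per tree, so all but $O(I\Lambda/\log I)$ leaves are plain. A plain leaf contains a whole block, so its box restricts neither period nor treatment. Write
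$$\tilde f=f_1+g,$$
where $f_1$ collects the plain leaves. Then $f_1$ depends only on $(x,s)$ and is constant on each block.

**Counterfactual predictions.** Put $\xi=\tilde f-y$ on the observations. By (A1) and (A10), $\|\xi\|^2\le C\sqrt I$.

Order the clusters by $U_i$ and divide them into consecutive runs. End a run as soon as it contains a cluster with $A_i=2$ and a cluster with $(A_i,B_i)=(J,1)$. Merge an incomplete final run with its predecessor. Run lengths have geometric tails, so w.h.p. the convex hulls of the runs form a window system. Let $\xi_W$ be the largest $|\xi|$ among the observations of the run.

Call a window *regular* if it contains no $x$-endpoint of a non-plain leaf. On such a window, $g$ does not depend on $x$.

Fix $2\le j\le J-1$ and a level $s\ge1$ present in period $j$. Put $s'=3$ if $s=3$, and $s'=1$ otherwise. For each $z\in\{0,1\}$, one of the two required clusters has an observation at $(j,z,s)$ in the same block as its observation at $(1,0,s')$. Therefore
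$$|g(j,z,\cdot,s)-g(1,0,\cdot,s')|\le2\xi_W .$$
Since $f_1$ does not depend on $z$, it follows that
$$|\tilde f(j,1,x,s)-\tilde f(j,0,x,s)|\le4\xi_W\qquad(x\in W).$$
By Cauchy–Schwarz, these fitted effects sum over all regular windows to at most $C(I\log\Lambda)^{1/2}I^{1/4}=o(I)$.

There are $O(I\Lambda/\log I)$ irregular windows. In each, the two required clusters supply the values $x_W$ for Lemma 2, applied to $\tilde f(j,z,\cdot,s)$. The contribution of these windows is at most
$$CI\left(\frac{\Lambda\log\Lambda}{\log I}\right)^{1/4}\Lambda^{1/2}=o(I).$$

**Conclusion.** The absolute fitted effects sum to $o(I)$, and so do the absolute residuals. Lemma 3 with $\Gamma=0$ gives $\widehat\Delta\to0$ and $\widehat V\to0$ in probability. The bounds hold separately for each level of $S$, so they also apply to the subgroup $S=2$ when $J=3$. ∎
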